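# The Lifetime Cost of Tree Aggregation in Compressive Data Gathering

Claude

*Autonomous unpublished manuscript*

We ask how much lifetime a wireless sensor network gives up by collecting $k$-sparse data through compressive sensing, with source sets fixed in advance and each measurement summed along a tree. The benchmark is the worst-case lifetime of the best protocol of any kind on the same network. We consider unit-range networks with comparable link costs and large, possibly unequal, batteries. The data are exactly sparse in the standard basis over a large finite field and may be processed in batches. Decoding time is not restricted.

In the plane, Sparse Random Sampling (SRS) loses only a constant factor, with trees computed in polynomial time. In three dimensions, its worst-case loss is $\Theta(\log k)$. Our main result is that the best choice of sensing matrices reduces this loss to $(\log k)^{1/2+o(1)}$, and no further. For every network there exist matrices and trees that lose $O(\sqrt{\log k}\,(\log\log k)^2)$. On some networks, all matrices and trees lose $\Omega(\sqrt{\log k/\log\log k})$.

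Additional Key Words and Phrases: Wireless sensor networks, compressive sensing, network lifetime, Steiner tree packing, cut bounds

## 1 INTRODUCTION

In this article, we study the limits of Compressive Sensing (CS) as a method of data collection in Wireless Sensor Networks (WSNs). In compressive data gathering (Luo et al. 2009), each row of a sensing matrix defines a round, and the corresponding linear combination is accumulated along a tree rooted at the sink. The schedule does not depend on the data, and a relay only has to add. Our goal is to determine what this simplicity costs in lifetime.

One line of work optimizes the routes. Xiang et al. (2011) minimized the total energy of compressed aggregation. Yu and Baek (2017) introduced Sparse Random Sampling (SRS), in which only a random set of sensors reports in each round, and chose a Steiner tree for each round so as to keep the minimum residual energy high. Their guarantee, however, compares a tree with the best tree for the same round. It does not say whether another matrix, or another kind of protocol, would live much longer.

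A second line of work adapts the measurements to the network. Xu et al. (2010) used random walks on well-connected graphs, and Wang et al. (2011) used connected subgraphs of general graphs. These works count measurements rather than the energy of individual sensors. Feizi et al. (2010) combined CS with network coding, which dispenses with trees. To our knowledge, the lifetime of the best tree scheme has not been compared with that of the best protocol.

The closest results come from network design. Goyal et al. (2011) showed that routes fixed in advance can cost $\Theta(\log n)$ times more than routes chosen after the active sources are known, where $n$ is the network size. Their example suggests a logarithmic loss for CS, and we adapt it to prove such a loss for SRS. A tailored matrix, however, turns out to do better. Exponent $1/2$ also appears for vertex cut sparsifiers, where the lower bound of Makarychev and Makarychev (2016) was recently almost matched by Naor (2026). We borrow ideas from both works. A sparsifier does not provide trees that reach the sink, though, and its quality depends on the number of terminals. Our ratios depend only on the sparsity $k$.

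**Contributions:** Table 1 summarizes the results. They concern unit-range networks with a bounded ratio of link costs, large batteries, and batches of exactly sparse finite-field data. The main results are the two bounds in the last entry. The upper bound is an existence result. Its key step turns the dual of a tree packing problem into a Hilbert space embedding. The lower bound holds for every choice of matrices, even with identical batteries and links. A gap of $(\log\log k)^{5/2}$ remains between the two.

*Table 1. Worst-Case Ratio of the Optimal Lifetime to the Achieved Lifetime*

| Scheme | Plane | Three dimensions |
|---|---|---|
| SRS with the best parameters and trees | $\Theta(1)$ | $\Theta(\log k)$ |
| Best matrices and trees | $\Theta(1)$ | $\Omega\big(\sqrt{\log k/\log\log k}\big)$ and $O\big(\sqrt{\log k}\,(\log\log k)^2\big)$ |

**Paper Organization:** Section 2 describes the sensing model, and Section 3 formulates the problem. Section 4 constructs the trees and matrices, which are analyzed in Section 5. Section 6 concludes the article. Proofs are given in the appendixes.

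## 2 SPARSE RANDOM SAMPLING IN BATCHES

Let $V$ be a set of $n\ge 8$ sensors, and let $1\le k\le n$. A reading fills one packet of $b$ bits. We regard it as an element of $\mathbb F_q$, where $q=2^b\ge n^3$. A *data vector* is an element of $\mathbb F_q^V$ with at most $k$ nonzero entries, and a *batch* consists of $B$ data vectors.

A sensing matrix $\mathbf A$ has $m$ rows and $nB$ columns. Row $i$ has a *source set* $S_i\subseteq V$ and involves only readings held by sensors in $S_i$. We call $\mathbf A$ *decodable* if it is injective on batches. In SRS with *retention probability* $s$, each sensor joins each $S_i$ independently with probability $s$, and the coefficients of its readings are independent and uniform in $\mathbb F_q$.

Decodability follows once every small set of sensors meets enough source sets.

**Lemma 2.1.** *Let $B\ge\ln n$. Suppose that for every nonempty $U\subseteq V$ with $|U|\le k$, the number of source sets meeting $U$ is binomial or Poisson with mean at least $16B|U|$. With independent uniform coefficients, $\mathbf A$ is decodable with probability at least $1-3/n$.*

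*Proof.* See Appendix A. □

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. In asymptotic bounds, logarithms are taken to be at least one.

## 3 PROBLEM FORMULATION

The nodes are $\bar V=V\cup\{r\}$, where $r$ is the sink. They lie in $\mathbb R^2$ or $\mathbb R^3$, and two nodes are linked if and only if their distance is at most one. The resulting graph $G$ is connected. We write $\delta U$ for the set of edges leaving a vertex set $U$.

We use the energy model of Yu and Baek (2017). A packet on link $e$ costs each endpoint $w(e)\in[\alpha,\beta]$. Sensor $v$ has initial energy $I(v)>0$, and the sink has unlimited energy. The cost of announcing a data-independent schedule is not counted.

A *protocol* for $L$ data vectors runs for at most $qL$ time slots, a limit that only prevents signaling by extremely long silences. In each slot, a node may send one packet on each of its links. Its actions may depend arbitrarily on its readings, the packets it has received, and shared random bits. The protocol has *lifetime* $L$ if, for every sequence of $L$ data vectors, no battery is exceeded and each vector is recovered at the sink with probability at least $3/4$.

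A *tree scheme* is a protocol made of rounds chosen independently of the data. In round $i$, the sink obtains one linear combination of readings held by a set $S_i$. This uses one packet on each link of a tree containing $S_i\cup\{r\}$. The rounds may be random, may depend on the network, and may mix readings from any of the data vectors.

For a nonempty $Z\subseteq V$, a sensor is *cut off* by $Z$ if all its paths to the sink meet $Z$. This includes the members of $Z$. Table 2 lists the quantities that we compare.

*Table 2. Notations*

| Symbol | Meaning |
|---|---|
| $L^*$ | Largest lifetime of a protocol |
| $L_{\rm tree}$ | Largest lifetime of a tree scheme |
| $L(\mathbf A)$ | $B$ times the largest number of batches that can be measured with $\mathbf A$, with all trees chosen freely |
| $n(Z)$, $I(Z)$ | Number of sensors cut off by $Z$, and total energy of $Z$ |
| $\Phi$ | The cut bound $\min_Z I(Z)/\min\{n(Z),k\}$ |
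| $\rho$ | $1$ in the plane, and $\log k$ in three dimensions |
| $\Gamma$ | $\sqrt{\log k}\,(\log\log k)^2$ |

The usual cut-set argument gives two necessary conditions.

**Theorem 3.1.** *(a) $L^*\le 8\Phi/\alpha$. (b) In a tree scheme with lifetime $L$, every $U\subseteq V$ with $|U|\le k$ meets at least $L|U|/2$ source sets in expectation.*

*Proof.* See Appendix A. □

## 4 PROPOSED ALGORITHM

The idea is to put a price on the energy of each sensor. For all prices, we show that a data vector can be collected for not much more than a $1/\Phi$ fraction of the value of the batteries.

### 4.1 Basic Notions

Let $y_v>0$ be the price of sensor $v$, and let $y_r=0$.

- *Budget:* $P=\sum_v y_vI(v)/\Phi$.
- *Length:* Link $uv$ has length $\ell(uv)=y_u+y_v$. We write $d$ for the shortest-path metric and $\mathcal B(v,t)$ for its closed balls.
- *Radius:* $R(v)$ is the smallest $t$ such that $\mathcal B(v,t)$ contains the sink or at least $k$ nodes. Thus $R$ is 1-Lipschitz and $R(r)=0$.
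- *Centers:* Scan the nodes in nondecreasing order of $R$, starting with $r$. Node $v$ becomes a center if every earlier center is at distance more than $4R(v)$.
- *Backbone:* Take a minimum spanning tree of the centers under $d$, and replace its edges by shortest paths. The backbone $K$ is a spanning tree of the resulting subgraph. Note that $d(v,K)\le4R(v)$ for every $v$.

**Lemma 4.1.** *For all positive prices, the following hold.*

*(a) There are link capacities $x_e\ge0$ such that $\sum_e x_e\ell(e)\le CP$ and $x(\delta U)\ge\min\{|U|,k\}$ for all $U\subseteq V$.*

*(b) $k\,\ell(K)\le CP$.*

*(c) $\sum_vR(v)\le C\rho P$.*

*Proof.* See Appendix B. □

### 4.2 Trees for a Given Matrix

Algorithm 1 builds one spanning tree per batch and prunes it for each round. It combines exponential prices (Garg and Könemann 2007) with the backbone-and-access structure of rent-or-buy network design (Gupta et al. 2003). Each iteration takes polynomial time.

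**ALGORITHM 1:** Priced Backbone Collection

1. **Input** the network, $k$, and source sets $S_1,\dots,S_m$. Set the spent energy $u(v)=0$ for all $v$.
2. Set $y_v=n^{2u(v)/I(v)}/I(v)$, and compute the backbone $K$.
3. Extend $K$ to a spanning tree $T$ by a shortest-path forest rooted at the nodes of $K$.
4. For each $i$, let $T_i$ be the smallest subtree of $T$ containing $S_i\cup\{r\}$.
5. Stop if these rounds would exceed a battery. Otherwise collect the batch, update $u$, and return to Line 2.

### 4.3 Tailoring the Matrix

To choose the source sets as well, we use a linear program. It has a variable $z_T\ge0$ for each tree $T$ containing the sink.

$$
\textbf{(Q)}\quad\text{maximize }\gamma\quad\text{subject to}\quad
\sum_Tz_T\deg_T(v)\le \frac{I(v)}{\Phi}\ \ (v\in V),\qquad
\sum_{T\text{ meets }U}z_T\ge\gamma|U|\ \ (U\subseteq V,\ 1\le|U|\le k).
$$

Given an optimal solution, let $B=\lceil\ln n\rceil$. A *plan* for one batch uses each $T$ in an independent Poisson number of rounds, with mean $16Bz_T/\gamma$. All sensors of $T$ are sources in these rounds, and the coefficients are uniform. The quality of the plan is governed by the next lemma, which is the core of the upper bound.

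**Lemma 4.2.** *The optimal value of* **(Q)** *is at least $c/\Gamma$.*

*Proof.* See Appendix C. □

## 5 ALGORITHM ANALYSIS

We first give the guarantees.

**Theorem 5.1.** *Suppose every sensor lies in at most $\omega$ source sets, $m\le k\omega$, and $\min_vI(v)\ge2\beta mn\ln n$. Then Algorithm 1 completes at least $\lfloor c\Phi/(\beta\rho\omega)\rfloor$ batches.*

**Corollary 1.** *Use SRS with $s=1/k$, $B=\lceil\ln n\rceil$ and $m=32kB$, and suppose $\min_vI(v)\ge2\beta mn\ln n$. With probability at least $1-4/n$, the matrix is decodable and Algorithm 1 has lifetime at least*

$$c\,\frac{\alpha}{\beta}\,\frac{L^*}{\rho}-B.$$

**Theorem 5.2.** *For every network in $\mathbb R^3$, there exists a tree scheme that never errs and has lifetime at least*

$$c\,\frac{\alpha}{\beta}\,\frac{L^*}{\sqrt{\log k}\,(\log\log k)^2}-(n+1)\lceil\ln n\rceil .$$

*Proofs.* See Appendix D. □

The additive terms do not grow with the batteries. Hence, in the plane, adaptivity and coding can improve on SRS by only a factor $O(\beta/\alpha)$ when the batteries are large. The next two theorems show that three dimensions are different. Their networks fit between two parallel planes at distance two.

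**Theorem 5.3.** *For arbitrarily large $k$, there is a network in $\mathbb R^3$ with unit link costs and identical batteries $I$ such that the following holds for all sufficiently large $I$. For any $s$, $B$ and $m$, with probability $1-o(1)$ as $k\to\infty$, the SRS matrix is either not decodable or satisfies*

$$L(\mathbf A)\le CL^*/\log k.$$

*Proof.* See Appendix E. □

**Theorem 5.4.** *For arbitrarily large $k$, there is a network in $\mathbb R^3$ with unit link costs and identical batteries $I$ such that, for all sufficiently large $I$,*

$$L_{\rm tree}\le C\sqrt{\frac{\log\log k}{\log k}}\;L^*.$$

*Proof.* See Appendix F. □

Theorems 5.2 and 5.3 show that sampling without regard to the topology can lose an unbounded factor against other sensing matrices. Theorem 5.4 shows that an unbounded loss can remain however the matrices are chosen.

## 6 CONCLUSION

We compared compressive data gathering with the best protocol on the same unit-range network, for exactly sparse data, comparable link costs and large batteries. SRS is optimal up to a constant in the plane. In three dimensions its worst-case loss is $\Theta(\log k)$, while that of the best tree scheme is $(\log k)^{1/2+o(1)}$. We have not determined the power of $\log\log k$, nor given a polynomial-time construction of the tailored matrices. Efficient decoding and noisy data also remain to be studied.

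## APPENDIXES

## A PROOFS OF LEMMA 2.1 AND THEOREM 3.1

**Lemma 2.1.** By the Chernoff bound, a set of size $h\le k$ meets fewer than $8Bh$ source sets with probability at most $e^{-2Bh}\le n^{-2h}$. With probability at least $1-2/n$, this happens for no set. Fix such source sets.

Let $\mathbf z\ne0$ be a difference of two batches. Let $U$ be the set of sensors at which it is nonzero, and let $h=\min\{|U|,k\}$. At least $8Bh$ source sets meet $U$, so $\Pr[\mathbf{Az}=0]\le q^{-8Bh}$. Each of the $B$ vectors in $\mathbf z$ has at most $2h$ nonzero entries. Thus there are at most $(nq)^{2Bh}\le q^{4Bh}$ differences with a given $h$. Finally, $\sum_{h\geq 1}q^{-4Bh}\le1/n$. □

**Theorem 3.1.** Let $|U|=h\le k$, and draw the $L$ data vectors independently and uniformly among those supported on $U$. By Fano's inequality, each output shares at least $\frac34hb-1\ge hb/2$ bits of information with its data vector. Since the vectors are independent, any variable that determines the outputs given the shared random bits has conditional entropy at least $Lhb/2$.

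In a tree scheme, the measurements whose source sets meet $U$ form such a variable. This proves (b).

For (a), fix $Z$, and let $U$ consist of $h=\min\{n(Z),k\}$ sensors cut off by $Z$. The nodes that are not cut off have zero readings, and their other neighbors all lie in $Z$. Hence the packets sent by $Z$ determine the outputs.

A packet is described by its slot, endpoints and content, which gives at most $q^3L$ possibilities. If $I(Z)/\alpha\le hL/8$, then $Z$ sends at most $hL/8$ packets. The entropy of this set of packets is at most

$$\frac{hL}8\log_2(8eq^3)<\frac{Lhb}2,$$

a contradiction. Thus $L\le8I(Z)/(\alpha h)$ for every $Z$. □

## B PROOF OF LEMMA 4.1

After a slight shrinking and perturbation that preserve $G$, we may assume that the nodes are in general position.

**Part (a).** Divide space into cells of side $1/2$. The nodes of a cell form a clique, and we call its cheapest node the *hub*. In particular, $r$ is a hub. Give capacity one to the link from each other sensor to its hub. Since $I(v)\ge\Phi$, these links contribute at most $2\sum_vy_v\le2P$ to $\sum_e x_e\ell(e)$.

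For each pair of cells $X,X'$ joined by a link, let $uv$ be a shortest such link. Their *route* runs from the hub of $X$ through $u$ and $v$ to the hub of $X'$. It has length at most $3\ell(uv)$. Let

$$Z_{XX'}=\{z\in X\cup X':y_z\ge\ell(uv)/2\}.$$

This set consists of sensors and contains an endpoint of every link between the two cells. Add capacity $I(Z_{XX'})/\Phi$ along the route. This contributes at most $6\sum_{z\in Z_{XX'}}y_zI(z)/\Phi$. Each cell is joined to $O(1)$ others, so the total is at most $CP$.

Given $U\subseteq V$, let $U'$ be the set of sensors whose hub is in $U$. Each sensor of $U\setminus U'$ contributes one to $x(\delta U)$. Every route from a cell of $U'$ to a cell outside $U'$ also crosses $\delta U$. The corresponding sets $Z_{XX'}$ together cut off $U'$, so these routes contribute at least $\min\{|U'|,k\}$. This proves (a).

Integrating (a) over the level sets $\{f>t\}$ gives a form that we use repeatedly:

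$$
\sum_{v\in U}f(v)\le\sum_{uv}x_{uv}|f(u)-f(v)|\qquad\text{if } f\ge0,\ f(r)=0,\ |U|\le k. \tag{1}
$$

**Part (b).** For $t>0$, join two centers if their distance is at most $2t$. Let $N(t)$ count the components not containing $r$. By Kruskal's algorithm, $\ell(K)\le2\int_0^\infty N(t)\,dt$.

For each such component $Q$, put $U_Q=\{v:d(v,Q)\le t\}$. These sets are disjoint and avoid $r$. If $|U_Q|<k$, then $t<R(z)$ for every $z\in Q$. The number of such small components therefore has integral at most $\sum_zR(z)$, the sum being over centers. On the other hand, center $z$ is a component by itself for $t\le2R(z)$, so $\int N\ge2\sum_zR(z)$. By (a),

$$\frac k2\int N(t)\,dt\le\int\sum_Qx(\delta U_Q)\,dt .$$

Suppose a link $uv$ has $u\in U_Q$ and $v\notin U_Q$. Let $t_u$ be the distance from $u$ to its nearest center. That center lies in $Q$, so $t_u\le t<t_u+\ell(uv)$. Hence the right side is at most $2\sum_ex_e\ell(e)\le CP$.

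**Part (c).** Let $V_j=\{v:2^j\le R(v)<2^{j+1}\}$. We claim that there is a random partition of $\bar V$ into clusters of diameter at most $\Delta=2^{j-1}$ such that, for each $v\in V_j$, the ball $\mathcal B(v,c\Delta/\rho)$ lies in one cluster with probability at least $1/2$.

*Three dimensions.* Mendel and Naor (2007, Lemma 3.1) proved that every finite metric space has a random partition into clusters of diameter at most $\Delta$ such that, for $0<t\le\Delta/8$,

$$\Pr[\mathcal B(v,t)\text{ lies in one cluster}]\ge\left(\frac{|\mathcal B(v,\Delta/8)|}{|\mathcal B(v,\Delta)|}\right)^{16t/\Delta}.$$

The claim follows because $|\mathcal B(v,\Delta)|<k$ for $v\in V_j$.

*The plane.* Every weighted planar graph metric has a random partition of diameter at most $\Delta$ in which each ball of radius $c\Delta$ is uncut with probability at least $1/2$ (Klein et al. 1993; Rao 1999). It therefore suffices to approximate $d$ within a constant factor by distances in a planar graph. A more general partition theorem, for string graphs, is quoted by Kolmogorov and Spalding-Jamieson (2026, Theorem 4). We give a direct argument for our case.

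The routes and hub links preserve $d$ within a factor of five. Draw as segments the links of all routes, together with the hub links of the nodes on them. Each segment crosses $O(1)$ others. Make each crossing a vertex, give each piece of a segment $e$ the full length $\ell(e)$, and attach the remaining sensors to their hubs as leaves. This graph is planar, and its distances between nodes are at most $Cd$.

Conversely, if links $e=uv$ and $e'=u'v'$ cross, the Euclidean triangle inequality shows that $uu'$ or $vv'$ is a link. Its length is at most $\ell(e)+\ell(e')$. Map each crossing to an endpoint of the link with smaller $\ell$. Every vertex on $e$ is then mapped within distance $3\ell(e)$ of an endpoint of $e$. So the ends of each piece are mapped within $7\ell(e)$ of each other, and $d$ is at most seven times the planar distance. This proves the claim.

Now let $X$ be a cluster meeting $V_j$. It has fewer than $k$ nodes and avoids $r$, and its nodes satisfy $2^{j-1}\le R<2^{j+2}$. Apply (1) with $U=X$ and $f(v)=d(v,\bar V\setminus X)$, and sum over all such $X$ and all $j$. The expected left side is at least $c\sum_vR(v)/\rho$. On the right, a link $e$ contributes at most $2x_e\ell(e)$ for each $j$, and it contributes for at most six values of $j$. This proves (c). □

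## C PROOF OF LEMMA 4.2

The dual of **(Q)** has prices $y_v\ge0$ and weights $a_U\ge0$ for $1\le|U|\le k$. For a subgraph $F$, let $a(F)$ be the total weight of the sets that meet its nodes. By duality, it suffices to prove the following:

$$
\text{if }a(T)\le\ell(T)\text{ for every tree }T\ni r,\quad\text{then}\quad W:=\sum_Ua_U|U|\le C\Gamma P. \tag{2}
$$

Raising the prices slightly preserves the hypothesis, so we may assume that they are positive.

**Step 1 (Localize the hypothesis).** Call a subgraph *anchored* if each of its components meets $K$. An anchored $F$ satisfies $a(F)\le\ell(F)+\ell(K)$. Choose an anchored $F_0$ maximizing $a(F)-2\ell(F)$. The maximum is nonnegative, so $\ell(F_0)\le a(F_0)/2$, and hence $a(F_0)\le2\ell(K)$.

Discard the sets that meet $F_0$. This lowers $W$ by at most $2k\ell(K)\le CP$. For anchored $F$, the remaining sets meeting $F$ have weight $a(F\cup F_0)-a(F_0)\le2\ell(F)$, by the choice of $F_0$.

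From now on, $a$ and $W$ refer to the remaining sets of positive weight. Joining a connected subgraph $T$ to $K$ by a shortest path gives

$$a(T)\le2\ell(T)+8R(v)\qquad\text{for every }v\in T. \tag{3}$$

**Step 2 (Embed the network).** Let $\mathcal H$ be the Euclidean space of vectors $p=(p_U)$ with $\|p\|^2=\sum_Ua_Up_U^2$. We construct vectors $p(v)\in\mathcal H$ with entries in $[0,1]$ such that

$$
p_U(v)=1\ \text{ for }v\in U,\qquad\|p(u)-p(v)\|^2\le4d(u,v),\qquad\|p(v)\|^2\le16R(v). \tag{4}
$$

Call a pair $(p,\nu)$ *feasible at $v$* if $\nu$ is a distribution on connected subgraphs $T$ containing $v$, and $0\le p_U\le\Pr_\nu[T\text{ meets }U]$ for all $U$. These pairs form a compact convex set. Let $(p(v),\nu_v)$ maximize

$$J(p,\nu)=\sum_Ua_U(2p_U-p_U^2)-4\,\mathbb E_\nu\ell(T)$$

on this set, and let $J_v$ be the maximum.

Since $2t-t^2$ is increasing on $[0,1]$, we have $p_U(v)=1$ for $v\in U$. The one-node subgraph shows that $J_v\ge0$, while (3) gives $J_v\le16R(v)-\|p(v)\|^2$. This proves the first and third parts of (4).

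The function $J$ is a linear function minus $\|p\|^2$. By first-order optimality, every pair feasible at $v$ satisfies

$$J(p,\nu)\le J_v-\|p-p(v)\|^2.$$

Add a shortest $u$–$v$ path to every subgraph of $\nu_u$, and keep the vector $p(u)$. The resulting pair is feasible at $v$ and has value at least $J_u-4d(u,v)$. Therefore

$$\|p(u)-p(v)\|^2\le J_v-J_u+4d(u,v).$$

Averaging this with the same inequality for $u$ and $v$ exchanged completes the proof of (4).

**Step 3 (Smooth the embedding).** Inequality (1) calls for Lipschitz functions, whereas (4) is only a Hölder bound. The next lemma repairs this. It is a local relative of the structure theorem of Arora et al. (2009). Its proof averages Steiner points of convex sets, a device familiar from convex body chasing (Sellke 2020). Passing from a Hölder map into Hilbert space to a Lipschitz map into $L_1$ is the theme of Naor (2026). Lipschitz approximations of Gaussian projections also appear in Kolmogorov and Spalding-Jamieson (2026).

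**Lemma C.1.** *Suppose $g:\bar V\to\mathcal H$ satisfies $\|g(u)-g(v)\|^2\le4d(u,v)$ and $\|g(v)\|^2\le16R(v)$ for all $u,v$. Then there is $\hat g:\bar V\to\mathcal H$ such that, for all $u,v$,*

$$\|\hat g(v)-g(v)\|\le\tfrac14\|g(v)\|,\qquad\sum_Ua_U\,|\hat g_U(u)^2-\hat g_U(v)^2|\le C\sqrt{\log k}\;d(u,v).$$

*Proof.* Put $\tau(v)=\frac1{64}\min_u\big(\|g(u)\|^2+4d(u,v)\big)$. This function is $\frac1{16}$-Lipschitz. Since $\|g(v)\|^2\le2\|g(u)\|^2+8d(u,v)$, we have

$$\|g(v)\|^2/128\le\tau(v)\le\|g(v)\|^2/64\le R(v)/4 .$$

Let $\zeta$ be a standard Gaussian vector in $\mathcal H$, and define

$$M_t(v)=\max_{u\in\mathcal B(v,t)}\langle\zeta,g(u)\rangle,\qquad h(v)=\int_0^1M_{\theta\tau(v)}(v)\,d\theta,\qquad\hat g(v)=\mathbb E[h(v)\zeta].$$

Gaussian integration by parts gives $\mathbb E[M_t(v)\zeta]=\mathbb E[\nabla_\zeta M_t(v)]$. The gradient is almost surely one of the vectors $g(u)$ with $u\in\mathcal B(v,t)$. Thus $\hat g(v)$ lies in the convex hull of $g(\mathcal B(v,\tau(v)))$, and

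$$\|\hat g(v)-g(v)\|^2\le4\tau(v)\le\|g(v)\|^2/16 .$$

For the second assertion, let $\epsilon=d(u,v)$. If $\min\{\tau(u),\tau(v)\}\le2\epsilon$, then both values are at most $3\epsilon$. The sum in question is then at most $\|\hat g(u)\|^2+\|\hat g(v)\|^2\le C\epsilon$.

Otherwise, $\tau(u)$ and $\tau:=\tau(v)$ are within a factor of two. Since $\mathcal B(u,\theta\tau(u))\subseteq\mathcal B(v,\theta\tau+2\epsilon)$ and $M_t$ is nondecreasing in $t$,

$$h(u)-h(v)\le\frac1\tau\left(\int_\tau^{\tau+2\epsilon}M_t(v)\,dt-\int_0^{2\epsilon}M_t(v)\,dt\right)\le\frac{2\epsilon}\tau\big(M_{2\tau}(v)-M_0(v)\big).$$

Because $2\tau<R(v)$, the last difference is a maximum of fewer than $k$ centered Gaussians, each of variance at most $8\tau$. Its second moment is at most $C\tau\log k$. The same bound holds with $u$ and $v$ exchanged.

Every random variable $X$ satisfies $\|\mathbb E[X\zeta]\|^2\le\mathbb EX^2$. Hence

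$$\|\hat g(u)-\hat g(v)\|\le C\epsilon\sqrt{(\log k)/\tau}.$$

Also $\|\hat g(u)+\hat g(v)\|\le C\sqrt\tau$. The Cauchy–Schwarz inequality finishes the proof. □

**Step 4 (Apply the cut condition).** The function $p_U$ may be spread over far more than $|U|$ sensors, in which case the smoothing error could hide its values on $U$. We therefore cut it into layers, each of which attains its maximum on at least half of its support.

Let $\theta_{U,j}$ be the $(2^j|U|)$-th largest value of $p_U$ on $V$, or zero if $2^j|U|>n$. By (4), $\theta_{U,0}=1$. Put

$$\Delta_{U,j}=\theta_{U,j}-\theta_{U,j+1},\qquad W_j=\sum_Ua_U|U|\,\Delta_{U,j}^2 .$$

Fix $j$, and define $g_U(v)=\min\{(p_U(v)-\theta_{U,j+1})_+,\,\Delta_{U,j}\}$. By (4), Lemma C.1 applies to $g$. Note that $\hat g(r)=g(r)=0$. Each $g_U$ is nonzero on at most $2^{j+1}|U|$ sensors, so

$$\sum_v\|\hat g(v)-g(v)\|^2\le\frac1{16}\sum_v\|g(v)\|^2\le\frac{2^jW_j}8. \tag{5}$$

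If $\Delta_{U,j}>0$, then $g_U=\Delta_{U,j}$ on a set $X_U$ of $2^j|U|$ sensors. Split $X_U$ into $2^j$ sets of size $|U|$. Applying (1) to $\hat g_U^2$ on each of them and averaging gives

$$2^{-j}\sum_{v\in X_U}\hat g_U(v)^2\le\sum_{uv}x_{uv}|\hat g_U(u)^2-\hat g_U(v)^2|.$$

Multiply by $a_U$ and sum over these $U$. By $\hat g_U^2\ge g_U^2/2-(\hat g_U-g_U)^2$ and (5), the left side is at least $W_j/2-W_j/8$. Lemmas C.1 and 4.1(a) bound the right side, and we obtain

$$W_j\le C\sqrt{\log k}\;P. \tag{6}$$

For any $N\geq 1$, we have $1=\sum_{j<N}\Delta_{U,j}+\theta_{U,N}$, and so $1\le2N\sum_{j<N}\Delta_{U,j}^2+2\theta_{U,N}^2$. Moreover, $2^N|U|\theta_{U,N}^2\le\sum_vp_U(v)^2$. Using (4), (6) and Lemma 4.1(c),

$$W\le2N\sum_{j<N}W_j+2^{1-N}\sum_v\|p(v)\|^2\le C\big(N^2\sqrt{\log k}+2^{-N}\log k\big)P .$$

Taking $N=O(\log\log k)$ with $2^N\ge\log k$ proves (2). □

## D PROOFS OF THEOREM 5.1, COROLLARY 1 AND THEOREM 5.2

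**Theorem 5.1.** Let $E(v)$ be the energy spent by $v$ on the current batch. A link of $T$ with $n_e$ sensors below it is used in at most $\min\{m,\omega n_e\}\le\omega\min\{k,n_e\}$ rounds. By Lemma 4.1,

$$\sum_vy_vE(v)\le\beta\omega\Big(k\ell(K)+\sum_vd(v,K)\Big)\le C\beta\omega\rho P=\frac{\Psi}{L_0},$$

where $\Psi=\sum_vn^{2u(v)/I(v)}$ and $L_0=\Phi/(C\beta\omega\rho)$.

Since $E(v)\le\beta mn$, we have $2E(v)\ln n/I(v)\le1$. The inequality $e^t\le1+2t$ on $[0,1]$ shows that a batch multiplies $\Psi$ by at most $1+4\ln n/L_0$. Initially $\Psi=n$. Thus $\Psi\le n^2$ throughout the first $\lfloor L_0/4\rfloor$ batches, which implies $u(v)\le I(v)$ for all $v$. □

**Corollary 1.** A set of size $h\le k$ meets each source set with probability at least $1-e^{-h/k}\ge h/(2k)$. Hence Lemma 2.1 applies. By the Chernoff bound, every sensor lies in at most $\omega=64B$ source sets, except with probability $ne^{-32B/3}\le1/n$. Now apply Theorems 5.1 and 3.1(a). □

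**Theorem 5.2.** By Lemma 2.1, the plan of Section 4.3 is decodable with probability at least $1/2$. Conditioned on this event, its expected cost at $v$ is at most

$$\frac{32B\beta I(v)}{\gamma\Phi}\le\frac{I(v)}{L_1},\qquad L_1=\frac{c\Phi}{B\beta\Gamma},$$

by Lemma 4.2. By Carathéodory's theorem, the expected cost vector is a convex combination of the cost vectors of at most $n+1$ decodable plans. Let $\lambda_i$ be the coefficients, and run plan $i$ for $\lfloor\lambda_iL_1\rfloor$ batches. No battery is exceeded, and at least $B(L_1-n-1)$ data vectors are recovered. Theorem 3.1(a) completes the proof. □

## E PROOF OF THEOREM 5.3

We first show how to realize a capacitated graph as a sensor network. A *blueprint* is a connected graph $H$ with a root $o$, positive integer capacities $x_e$, nonnegative integer masses $\mu_v$ with $\mu_o=0$, and a positive integer $k_0\le\sum_v\mu_v$, such that

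$$x(\delta U)\ge\min\{\mu(U),k_0\}\qquad\text{whenever }o\notin U. \tag{7}$$

**Lemma E.1.** *For every blueprint with $X=\sum_ex_e$ sufficiently large, there are an integer $M$ with $X\le M\le X^{C}$ and a network in $\mathbb R^3$ in which $M\mu_v$ sensors are attached to each vertex $v$. With unit link costs, identical batteries $I$ and $k=Mk_0$, the following hold.*

*(a) $L^*\ge\lfloor cI/M\rfloor$.*

*(b) Give $H$ any edge lengths $\ell_e\ge0$. Let $\operatorname{St}(S)$ be the least length of a connected subgraph of $H$ containing $o$ and every vertex with an attached sensor in $S$. Any rounds that fit in the batteries satisfy $\sum_i\operatorname{St}(S_i)\le I\sum_ex_e\ell_e$.*

*Proof.* Number the vertices and edges of $H$ from one. We place sensors at *sites* of $\mathbb Z^3$.

- The *bus* of vertex $v$ consists of the sites $(i,2v,0)$ for $0\le i\le2|E(H)|$. Each holds $X$ sensors.
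- The *wire* of edge $e=uv$, with $u<v$, consists of $(2e,2u,1)$, $(2e,2v,1)$, and $(2e,j,2)$ for $2u\le j\le2v$. Each holds $x_e$ sensors.

Let $M$ be the number of sensors placed so far. Add the $M\mu_v$ attached sensors at $(0,2v,0)$, and put the sink at $(0,2o,0)$. Each wire is a path of sites joining its two buses, and there are no other contacts between buses or wires. Coincident nodes can be separated by a slight shrinking and perturbation.

For (b), consider the edges whose wire meets the tree of round $i$ at every site. These edges connect the required vertices to $o$. An edge $e$ can occur in at most $Ix_e$ rounds, since each occurrence costs one unit at the first site of its wire. Summing lengths proves (b).

For (a), we first show that every nonempty set $Z$ of sensors satisfies

$$\min\{n(Z),k\}\le3M|Z|. \tag{8}$$

This is clear if $|Z|\ge X$, because $X\ge k_0$. Otherwise, no bus site is contained in $Z$. Delete from $H$ each edge whose wire has a site contained in $Z$, and let $U$ be the set of vertices disconnected from $o$. By (7), $\min\{\mu(U),k_0\}\le|Z|$. Also $n(Z)\le M\mu(U)+M+|Z|$, and (8) follows.

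Now use the following protocol for each data vector. Each site counts and numbers its nonzero readings along a path through its sensors. The counts, of which there are at most $M$, are flooded along a spanning tree of bounded degree.

By (8) and the max-flow min-cut theorem, the nonzero readings can be routed integrally to the sink so that a site with $a$ sensors handles at most $3Ma$ of them. All nodes compute the same routing and share each site's work evenly. Each reading travels with the identifier of its sensor. Every sensor spends $O(M)$ per data vector, and $O(n^2)\le q$ slots suffice. □

We now adapt the example of Goyal et al. (2011). Let $N$ be a large square. Take a constant-degree expander on $N$ vertices with $|\delta U|\ge|U|$ for $|U|\le N/2$. Choose an integer $g=\Theta(\log N)$ such that its balls of radius $2g$ have at most $N^{1/4}$ vertices.

Give each vertex mass $\sqrt N$, and give each edge capacity $\sqrt N$ and length one. Join every vertex to a new root by an edge of capacity two and length $g$. Then (7) holds with $k_0=N$. Moreover, $\sum_ex_e\ell_e=O(N^{3/2})$ and $\log k=\Theta(g)$.

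A decodable matrix has $m\ge kB$, and each sensor lies in at least $B$ of its source sets. If $sm<B/2$, the latter event has probability $e^{-\Omega(nB)}$, by the Chernoff bound for $\sum_i|S_i|$. So we may assume $ms'\ge B/2$, where $s'=\min\{s,1/k\}$. Thin the source sets to retention probability $s'$. This can only decrease $\operatorname{St}$.

Call a vertex *active* in a round if one of its attached sensors is a source. These events are independent, and their probability $\pi$ satisfies $s'M\sqrt N/2\le\pi\le N^{-1/2}$. The number of active vertex–round pairs is binomial with mean

$$mN\pi\ge BMN^{3/2}/4 .$$

Call such a pair *isolated* if no other vertex within $2g$ expander hops is active in that round. The expected number of active pairs that are not isolated is at most $mN\pi\cdot N^{-1/4}$. By the Chernoff and Markov inequalities, at least $mN\pi/2$ pairs are isolated with probability $1-o(1)$.

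Follow a path from an isolated vertex toward $o$ until it reaches $o$ or is $g$ hops away from its start. This segment has length at least $g$. The segments of different isolated vertices in one round are edge-disjoint. Hence each batch contributes at least $gBMN^{3/2}/8$ to $\sum_i\operatorname{St}(S_i)$. Lemma E.1 gives

$$L(\mathbf A)\le \frac{CI}{Mg}\le \frac{CL^*}{\log k}. \qquad\square$$

## F PROOF OF THEOREM 5.4

The construction uses the mechanism behind the Lipschitz extension lower bound of Johnson and Lindenstrauss (1984): smooth a function, and then study its derivative. Makarychev and Makarychev (2016) connected such bounds to cuts in graphs. Let $D$ be a large even integer.

**Step 1 (A norm).** Kashin's theorem (Kashin 1977; Szarek 1978) provides an absolute $\kappa>0$ with the following property. With probability greater than $1/2$, a uniformly random $2D$-dimensional subspace of $\mathbb R^{3D}$ satisfies $\|\lambda\|_1\ge\kappa\sqrt D\|\lambda\|_2$ for all its vectors $\lambda$.

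Let $Q$ consist of the first $2D$ rows of a random orthogonal $3D\times3D$ matrix, and let $Q_2$ consist of the last $D$ rows of $Q$. The row space of $Q$ and the kernel of $Q_2$ are both uniformly random subspaces of dimension $2D$. We fix $Q$ so that both satisfy the inequality.

Let $v_1,\dots,v_{3D}\in\mathbb R^{2D}$ be the columns of $Q$, and define $\|v\|_*=\min\{\|\lambda\|_1:Q\lambda=v\}$. Then $\|v_j\|_2\le1$, $\|v_j\|_*\le1$, and $\|v\|_*\le\|Q^{\mathsf T}v\|_1\le3D\|v\|_\infty$. The kernel and the row space give, respectively,

$$\|(z,0)\|_*\ge\kappa\sqrt D\,\|z\|_2\qquad(z\in\mathbb R^D), \tag{9}$$

$$\sum_j|\langle g,v_j\rangle|\ge\kappa\sqrt D\,\|g\|_2\ge\kappa\sum_{i\le D}|g_i|\qquad(g\in\mathbb R^{2D}). \tag{10}$$

**Step 2 (The graph).** Let $\mathbb T=\mathbb R/\mathbb Z$, and give $\mathbb T^D\times[-1,1]^D$ the quotient metric of $\|\cdot\|_*$. Put $h=D^{-4}$, $t=D^{-3}$ and $\varepsilon=2^{-D}$.

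The vertices of $H$ are the root and the points whose coordinates are multiples of $h$. Write $[p]$ for the grid point nearest to $p$. The grid points $(z,0)$ are the *terminals*. Each has mass $h^D$, so their total mass is one. All other masses are zero. Join every two grid points by an edge whose length is their distance. Join every terminal to the root by an edge of length $\sqrt D$.

Let $\varphi$ be a smooth probability density supported in $[-1/D,1/D]^{2D}$, formed as a product of rescaled copies of one fixed bump. Then $\|\partial_{v_j}^2\varphi\|_1\le CD^2\|v_j\|_1^2\le CD^3$. Define

$$\chi_j(a)=-\partial_{v_j}\varphi(a)-\frac{\varphi(a-tv_j)-\varphi(a)}t .$$

This function has integral zero and is supported in $[-2/D,2/D]^{2D}$. By Taylor's formula, $\|\chi_j\|_1\le\frac t2\|\partial^2_{v_j}\varphi\|_1\le C$.

We assign three kinds of capacity. For the first two, $p=(z,0)$, the stated amounts are integrated over $z\in\mathbb T^D$ and $a\in\mathbb R^{2D}$, and loops are discarded.

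1. For each $j$, add $\frac{\varphi(a)}{tD}\,dz\,da$ to the edge between $[p+a]$ and $[p+a+tv_j]$.
2. Add $\big(\varphi(a)+\frac1D\sum_j|\chi_j(a)|\big)\,dz\,da$ to the edge between $[p]$ and $[p+a]$.
3. Give each root edge capacity $\varepsilon h^D$.

The first kind totals at most $3/t$, on edges of length at most $t+3Dh=4t$. The second totals $O(1)$, on edges of length at most $6+3Dh$. The third totals $\varepsilon$, on edges of length $\sqrt D$. Therefore

$$\sum_ex_e\ell_e\le C. \tag{11}$$

**Step 3 (The cut condition).** Let $U$ be a set of grid points, and put $\xi=x(\delta U)$. Define

$$f(p)=\mathbf 1_U([p]),\qquad F(p)=\int f(p+a)\varphi(a)\,da .$$

Let $f_0$ and $F_0$ be their restrictions to $\mathbb T^D\times\{0\}$, so that $\int f_0=\mu(U)$. For $p=(z,0)$,

$$\partial_{v_j}F(p)=\int\frac{f(p+a+tv_j)-f(p+a)}t\,\varphi(a)\,da+\int\big(f(p+a)-f(p)\big)\chi_j(a)\,da .$$

By the definition of the capacities, $\frac1D\sum_j\int|\partial_{v_j}F(z,0)|\,dz\le\xi$. With (10), this gives the first inequality below. The other two come from the second and third kinds of capacity:

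$$\frac1D\sum_{i\le D}\int|\partial_iF_0|\le\frac\xi\kappa,\qquad\int|F_0-f_0|\le\xi,\qquad\varepsilon\mu(U)\le\xi. \tag{12}$$

Let $A_\theta=\{F_0>\theta\}$, and let $m_\theta$ be its measure. The inequality of Loomis and Whitney (1949) states that the measures of the $D$ projections of $A_\theta$ along the coordinate axes have product at least $m_\theta^{D-1}$. Their average is thus at least $m_\theta^{1-1/D}$.

In each coordinate direction, the circles contained in $A_\theta$ have measure at most $m_\theta$. The variation of $F_0$ along a circle is at least the measure of the levels $\theta$ for which the circle meets both $A_\theta$ and its complement. Hence

$$\frac1D\sum_{i\le D}\int|\partial_iF_0|\ge\int_0^1\big(m_\theta^{1-1/D}-m_\theta\big)\,d\theta .$$

The function $u^{1-1/D}-u+\varepsilon u$ is concave on $[0,1]$. It vanishes at zero and is at least $\varepsilon$ at $u=\varepsilon$ and at $u=1$. It therefore dominates $\min\{u,\varepsilon\}$.

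By (12), we have $\varepsilon\int_0^1 m_\theta\,d\theta=\varepsilon\int F_0\le2\xi$ and $\int_0^1|m_\theta-\mu(U)|\,d\theta\le\xi$. Combining these facts,

$$\min\{\mu(U),\varepsilon\}\le\xi+\int_0^1\min\{m_\theta,\varepsilon\}\,d\theta\le(\kappa^{-1}+3)\,\xi. \tag{13}$$

**Step 4 (The network).** The graph has $D^{O(D)}$ edges. Choose a multiple $\sigma$ of $h^{-D}$ with $\sum_e\ell_e\le\sigma\le D^{O(D)}$. Multiply the masses by $\sigma$. Multiply the capacities by $(\kappa^{-1}+3)\sigma$, and replace each by the next strictly larger integer.

By (11) and (13), we obtain a blueprint with total mass $\sigma$, with $k_0=\varepsilon\sigma$, and with $\sum_ex_e\ell_e\le C\sigma$. Apply Lemma E.1. The resulting sparsity tends to infinity with $D$ and satisfies $\log k=O(D\log D)$.

**Step 5 (Tree schemes are expensive).** We exhibit a family of small sets that no short tree meets often. It comes from the squared-sine density used for spherical cubes by Kindler et al. (2008).

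Let $\psi(u)=2\sin(2\pi u)$ on $[0,1/2]$, and let $\psi=0$ on the rest of $\mathbb T$. Then $\int\psi^2=1$, $\int\psi\psi'=0$ and $\int(\psi')^2=4\pi^2$. The density $\Lambda(z)=\prod_i\psi(z_i)^2$ therefore satisfies

$$\|\partial_v\Lambda\|_1\le2\|\partial_v\sqrt\Lambda\|_2=4\pi\|v\|_2. \tag{14}$$

For $z_0\in\mathbb T^D$ and $\theta>0$, the *test set* $U_{z_0,\theta}$ consists of the terminals $(z,0)$ with $\Lambda(z-z_0)>\theta$. We measure families of test sets by $dz_0\,d\theta$. The test sets containing any given terminal have measure one.

A test set lies in an open box of side $1/2$. Since $1/h$ is even, it has at most $(2h)^{-D}$ terminals, and hence at most $k$ attached sensors.

Consider two vertices, each of which is a terminal or the root. We claim that the test sets containing exactly one of them have measure at most $C/\sqrt D$ times their distance in $H$. If a shortest path between them uses a root edge, this holds because the measure is at most two. Otherwise both are terminals, and the claim follows from (9) and (14).

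Now fix a source set $S$. There is a closed walk of length at most $2\operatorname{St}(S)$ through the root and all terminals with an attached sensor in $S$. A test set containing one of these terminals omits the root, so it separates two of these vertices that are consecutive on the walk. By the claim, the test sets with an attached sensor in $S$ have measure at most $C\operatorname{St}(S)/\sqrt D$.

Finally, consider a tree scheme with lifetime $L$. Apply Theorem 3.1(b) to the attached sensors of each test set, and integrate. Lemma E.1(b) gives

$$\frac{LM\sigma}2\le\frac C{\sqrt D}\,\mathbb E\sum_i\operatorname{St}(S_i)\le\frac{CI\sigma}{\sqrt D}.$$

By Lemma E.1(a), $L_{\rm tree}\le CL^*/\sqrt D$ for large $I$. Since $D\ge c\log k/\log\log k$, the theorem follows. □
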